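# Universal optimality of penalised maximum likelihood up to a sharp logarithmic price

Claude

*Autonomous unpublished manuscript*

## Abstract

Repeated application of Bayes' formula to the same data leads, in the limit, to a penalised maximum likelihood estimator. We ask whether this limit can always be made as accurate as the best estimator, when the loss need not be related to the likelihood, as in ill-posed inverse problems.

Consider any i.i.d. model of finite Kullback–Leibler radius and any pseudo-metric loss. We construct one penalty, independent of the sample size, which achieves with $n$ observations twice the minimax radius for $n/(60\log n)$ observations. No entropy, smoothness or convexity condition is needed. We also prove an oracle version.

The logarithm cannot be removed. For each $b\in(0,1/2)$ there is a Gaussian inverse problem with $L^2$-risk $O(n^{-2b})$ in which the best penalty on the parameter set has risk of exact order $(\log n/n)^{2b}$. The same loss occurs for every prior on that set once the likelihood is raised to a fixed power larger than one.

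## List of notations

| Symbol | Meaning |
|---|---|
| $\theta^\circ$ | the true parameter |
| $x_+$ | $\max(x,0)$ |
| $\varphi$, $\overline\Phi$ | density and upper tail of $\mathcal N(0,1)$ |
| $[f]_j$ | the $j$-th Fourier coefficient of $f$ |
| $c, C$ | positive constants, independent of $n$, which may change between lines |

# 1 Introduction

## 1.1 Statistical model

Let $Y$ be drawn from a member of a family $(\mathbb P_\theta)_{\theta\in\Theta}$, where $\Theta$ is an arbitrary set. The loss is a pseudo-metric $d$ on a set containing $\Theta$. We make one assumption.

**Assumption 1.1.1 (Finite information radius).** There are a probability measure $\mathbb Q$ and a number $D\ge1$ such that $\mathrm{KL}(\mathbb P_\theta\|\mathbb Q)\le D$ for all $\theta$.

We write $p_\theta=d\mathbb P_\theta/d\mathbb Q$. In an i.i.d. model, $\mathbb P^n_\theta$ and $p^n_\theta$ refer to $n$ observations. If one observation satisfies the assumption with the constant $B$, then $n$ observations satisfy it with $D=nB$.

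## 1.2 Frequentist benchmark

We retain only the following property of a competing estimator.

**Definition 1.2.1 (Attainable radius).** A function $r:\Theta\to[0,\infty)$ is *attainable at level $\delta$* if there are events $A_\theta$ with $\mathbb P_\theta(A_\theta)\le\delta$ such that
$$y\notin A_\theta\cup A_{\theta'}\ \Longrightarrow\ d(\theta,\theta')\le r(\theta)+r(\theta').$$

Any estimator $T$ with $\mathbb P_\theta(d(T,\theta)>r(\theta))\le\delta$ for all $\theta$ provides such events, namely $A_\theta=\{d(T,\theta)>r(\theta)\}$. A constant $r$ expresses a minimax bound, and a varying $r$ an oracle bound. The classical majority vote (Nemirovski and Yudin, 1983) lowers the level.

**Lemma 1.2.1 (Majority vote).** If $r$ is attainable at level $1/4$ with $m$ i.i.d. observations, it is attainable at level $e^{-K/8}$ with $n\ge Km$ observations, for every integer $K\ge1$.

**Proof of Lemma 1.2.1.** Form $K$ disjoint blocks of size $m$. Let $A'_\theta$ be the event that at least half of them lie in $A_\theta$. Hoeffding's inequality gives $\mathbb P^n_\theta(A'_\theta)\le e^{-K/8}$. Outside $A'_\theta\cup A'_{\theta'}$, some block lies outside $A_\theta\cup A_{\theta'}$. □

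## 1.3 Iterated posteriors and their limit

A *penalty* is a map $\mathrm{pen}:\Theta\to(-\infty,\infty]$ which is finite exactly on a non-empty countable set. Put $w_\theta=e^{-\mathrm{pen}(\theta)}$. For $1\le\eta<\infty$, the iterated posterior is
$$\Pi^{(\eta)}(\theta\mid y)=\frac{(w_\theta p_\theta(y))^\eta}{\sum_{\theta'}(w_{\theta'}p_{\theta'}(y))^\eta}.$$
For integer $\eta$, it results from $\eta$ Bayesian updates of the prior proportional to $e^{-\eta\,\mathrm{pen}}$. Every discrete prior has this form.

The limit $\Pi^{(\infty)}$ is uniform on the maximisers of $\log p_\theta(y)-\mathrm{pen}(\theta)$. We denote any such maximiser by $\widehat\theta$. This penalised maximum likelihood estimator is the self informative limit of Bunke and Johannes (2005), with the prior scaled in $\eta$ as in Loizeau's dissertation.

Write $M(y)=\sup_\theta w_\theta p_\theta(y)$. If $0<\sum_\theta w_\theta p_\theta(y)<\infty$ and $\varepsilon<1$, then for every $S\subset\Theta$,
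$$\sum_{\theta\in S}w_\theta p_\theta(y)\le\varepsilon M(y)\quad\Longrightarrow\quad\Pi^{(\eta)}(S\mid y)\le\varepsilon^\eta\ \text{ for all }\eta\in[1,\infty].\tag{1}$$
Here $\varepsilon^\infty=0$. Indeed, the numerator is at most $(\varepsilon M)^\eta$ and the denominator is at least $M^\eta$.

## 1.4 Existing results and main theorem

Loizeau's dissertation builds on Johannes et al. (2016). It studies a hierarchical prior in the inverse Gaussian sequence space model, and gives oracle and minimax statements for the iterated posteriors and their limit. Its method does not carry over directly to circular deconvolution, where Johannes and Loizeau (2021) use a quadratic contrast in place of the likelihood. This leaves a general question: can a penalty always be chosen so that the limit is optimal?

General risk bounds for penalised likelihood concern the Hellinger distance and related losses (Barron and Cover, 1991; Barron et al., 1999; Brinda and Klusowski, 2018). For arbitrary losses, Hoffmann et al. (2015) obtain contraction of the ordinary posterior under conditions on partitions of a sieve. Ritov et al. (2014) discuss the existence of nearly minimax Bayes rules. Neither result controls the posterior mode.

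The negative results of Birgé and Massart (1993), Chatterjee (2014) and Celentano and Montanari (2022) concern unpenalised estimators or convex penalties.

The following theorem answers the question. To our knowledge, both parts are new.

**Theorem 1.4.1 (The price of penalised likelihood).**

(i) Consider an i.i.d. model of finite information radius. Suppose that estimators $T_m$ satisfy $\sup_\theta\mathbb P^m_\theta(d(T_m,\theta)>\rho_m)\le1/4$. Then there is a penalty, independent of $n$ and with $\sum_\theta e^{-\mathrm{pen}(\theta)}\le1$, such that for all large $n$,
$$\sup_{\theta^\circ\in\Theta}\mathbb P^n_{\theta^\circ}\Big(d(\widehat\theta,\theta^\circ)>2\rho_{\lfloor n/(60\log n)\rfloor}\Big)\le\frac2n .$$

(ii) For every $b\in(0,1/2)$ there is an inverse Gaussian sequence space model, with a compact operator and a compact set $\Theta\subset\ell^2$, such that
$$\inf_T\sup_{\theta^\circ\in\Theta}\mathbb E^n_{\theta^\circ}\|T-\theta^\circ\|^2\le Cn^{-2b},\qquad \inf_{\mathrm{pen}}\sup_{\theta^\circ\in\Theta}\mathbb E^n_{\theta^\circ}\|\widehat\theta-\theta^\circ\|^2\asymp\Big(\frac{\log n}{n}\Big)^{2b}.$$
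The penalty in the second infimum may depend on $n$.

Part (i) is an existence result: the penalty depends on the model and the loss, and we claim no efficient algorithm for it.

In part (ii) it matters that the penalty, like a prior, lives on $\Theta$. In finite-dimensional Gaussian denoising, Gribonval (2011) showed that a posterior mean is a penalised least squares estimator if the penalty may be finite on the convex hull of the parameter set. Our set is not convex.

## 1.5 Two inverse problems

In the *inverse Gaussian sequence space model* one observes
$$Y_j=\lambda_j\theta_j+n^{-1/2}\xi_j$$
over a countable index set. The $\lambda_j>0$ are known and the $\xi_j$ are independent standard normal variables. The likelihood ratios are those of $n$ i.i.d. copies of the model with $n=1$, with $Y$ as their average. If $\|\lambda\theta\|\le1$ on $\Theta$, one may take $B=1$.

In *circular deconvolution with unknown noise* the parameter is a pair $\theta=(f,\psi)$ of densities on $[0,1)$. One observes two independent samples of size $n$, one from the circular convolution $g=f*\psi$ and one from $\psi$. The loss is $\|f-f'\|_{L^2}$.

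# 2 Minimax and oracle optimal penalties

This chapter proves the upper bounds. Section 2.1 shows how one added atom improves the weights at a parameter where they perform badly. Section 2.2 repeats this step over all sample sizes, and Section 2.3 over all values of an oracle radius. Section 2.4 treats circular deconvolution.

Two earlier ideas are related to the construction: adjusting a prior to obtain frequentist coverage (Müller and Norets, 2016), and building a mixture greedily (Li and Barron, 2000). The difficulty here is that (1) requires a *single* atom to dominate all the wrong ones together.

## 2.1 Adding one atom

**Lemma 2.1.1 (Gain from one atom).** Let $\mathbb P$ have $\mathbb Q$-density $p$, with $\mathrm{KL}(\mathbb P\|\mathbb Q)\le D$ and $D\ge1$. Let $U\ge\alpha>0$ and $M\ge0$ be measurable, with $\int U\,d\mathbb Q\le\beta$. Suppose that $\mathbb P(U>4M)>\varepsilon>0$, and put
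$$L=16D/\varepsilon+\log_2(\beta/\alpha).$$
Then there is $W\ge\alpha e^{-8D/\varepsilon}$ such that
$$\int(U-M)_+\,d\mathbb Q-\int\big(U-\max(M,Wp)\big)_+\,d\mathbb Q\ \ge\ \frac{\varepsilon W}{4L}.$$

**Proof of Lemma 2.1.1.** Since $p\log p\ge-1$, we have $\mathbb E_{\mathbb P}(\log p)_+\le2D$. Put $W_0=\alpha e^{-8D/\varepsilon}$. Markov's inequality gives
$$\mathbb P(U/p<W_0)\le\mathbb P(\log p>8D/\varepsilon)\le\varepsilon/4,\qquad \mathbb P(U/p\ge4\beta/\varepsilon)\le\varepsilon/4 .$$
The range $[W_0,4\beta/\varepsilon)$ is covered by at most $L$ intervals $[2^iW_0,2^{i+1}W_0)$ with $i\ge0$. Hence, for some $W=2^iW_0$, the event
$$E=\{U>4M,\ Wp\le U<2Wp\}$$
satisfies $\mathbb P(E)\ge\varepsilon/(2L)$.

On $E$ we have $M<Wp/2$, so the integrand decreases by $Wp-M\ge Wp/2$. Elsewhere it does not increase. □

## 2.2 One penalty for all sample sizes

**Theorem 2.2.1 (Minimax transfer).** Consider an i.i.d. model in which one observation satisfies Assumption 1.1.1 with the constant $B$. Let $n_0\ge176B$. Suppose that, for each $n\ge n_0$, the constant radius $r_n$ is attainable at level $n^{-7}$ with $n$ observations.

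Then there is a penalty with $\sum_\theta e^{-\mathrm{pen}(\theta)}\le1$ and the following property. For all $n\ge n_0$ and $\theta^\circ\in\Theta$, with $\mathbb P^n_{\theta^\circ}$-probability at least $1-2/n$,
$$\Pi^{(\eta)}\big(d(\theta,\theta^\circ)>2r_n\mid Y\big)\le n^{-\eta}\qquad\text{for all }\eta\in[1,\infty].$$

**Proof of Theorem 2.2.1.** Let $A_{n,\theta}$ be the events of Definition 1.2.1. For summable weights $w\ge0$, define
$$M_n=\sup_\theta w_\theta p^n_\theta,\qquad U_n=n^{-6}+4n\sum_\theta w_\theta p^n_\theta\mathbb 1_{A_{n,\theta}},$$
$$\Psi(w)=\sum_{n\ge n_0}n^4\int(U_n-M_n)_+\,d\mathbb Q^n .$$
Start from $w=0$, for which $\Psi\le1$. We maintain the inequality $\Psi(w)+\sum_\theta w_\theta\le1$, which ensures that $\int U_n\,d\mathbb Q^n\le1$.

Suppose that $\mathbb P^n_\theta(U_n>4M_n)>1/n$ for some $n$ and $\theta$. Apply Lemma 2.1.1 with $\varepsilon=1/n$, $D=nB$, $\alpha=n^{-6}$ and $\beta=1$, so that $L\le22Bn^2$. Add the resulting $W$ to $w_\theta$.

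The increase of $M_n$ lowers $\Psi$ by at least $nW/(88B)\ge2W$. The increase of all the $U_m$ raises it by at most
$$W\sum_{m\ge n_0}m^4\cdot4m\cdot m^{-7}\le W.$$
The inequality is therefore maintained.

Now run through a sequence which visits each $n\ge n_0$ infinitely often, making one such addition at each visit if one is possible. Additions made for a given $n$ have size bounded below, and the total mass is at most one. So only finitely many are made for each $n$. At every later visit to $n$,
$$\mathbb P^n_\theta(U_n>4M_n)\le1/n\qquad\text{for all }\theta.\tag{2}$$

The weights increase to a limit $w$ with countable support and mass at most one. The functions $U_n$ and $M_n$ increase to their values at $w$. If $U_n>4M_n$ holds at some point in the limit, it holds there at all sufficiently late stages. By Fatou's lemma, (2) holds for $w$. In particular $w\neq0$.

Outside $\{U_n>4M_n\}\cup A_{n,\theta^\circ}$, we have $M_n>0$, and every $\theta$ with $d(\theta,\theta^\circ)>2r_n$ satisfies $Y\in A_{n,\theta}$. These $\theta$ have total weighted likelihood at most $U_n/(4n)\le M_n/n$. We conclude by (1). □

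**Proof of Theorem 1.4.1(i).** Apply Lemma 1.2.1 with $K=\lceil56\log n\rceil$ and $m=\lfloor n/(60\log n)\rfloor$. It shows that $r_n=\rho_m$ is attainable at level $n^{-7}$ for large $n$. Now take $\eta=\infty$ in Theorem 2.2.1. □

If some estimator already attains its rate with failure probability $n^{-7}$, Theorem 2.2.1 transfers that rate without any logarithmic loss.

## 2.3 Adaptivity to an arbitrary oracle radius

The next result concerns a single experiment and requires no independence.

**Theorem 2.3.1 (Oracle transfer).** Let Assumption 1.1.1 hold and let $\varepsilon\in(0,1/2)$. Suppose that $r$ takes its values in $[r_0,2^Jr_0)$, for some $r_0>0$ and some integer $J\ge1$. Suppose also that $r$ is attainable at level $H^{-J}$, where
$$H=2^{16}DJ^2\varepsilon^{-4}.$$
Then there is a penalty, finite at only finitely many points, with the following property. For every $\theta^\circ$, with $\mathbb P_{\theta^\circ}$-probability at least $1-2\varepsilon$,
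$$\Pi^{(\eta)}\big(d(\theta,\theta^\circ)>3r(\theta^\circ)\mid Y\big)\le\varepsilon^\eta\qquad\text{for all }\eta\in[1,\infty].$$

**Proof of Theorem 2.3.1.** Set $\kappa(\theta)=j$ when $2^{j-1}r_0\le r(\theta)<2^jr_0$. For $1\le j\le J$, put
$$U_j(y)=1+\frac4\varepsilon\sum_\theta w_\theta p_\theta(y)\,\mathbb 1\{y\in A_\theta\text{ or }\kappa(\theta)>j\},$$
$$\Psi=\sum_jH^j\int(U_j-M)_+\,d\mathbb Q,\qquad \Gamma=\sum_jH^j\int U_j\,d\mathbb Q .$$
Start from $w=0$. We maintain $\Psi+\Gamma\le4H^J$, which implies $\int U_j\,d\mathbb Q\le H^J$.

Suppose that $\mathbb P_\theta(U_j>4M)>\varepsilon$ for some $\theta$, with $j=\kappa(\theta)$. Apply Lemma 2.1.1 with $\alpha=1$ and $\beta=H^J$. Since $\log_2H\le\sqrt H$ and $\sqrt H\ge256J/\varepsilon^2$,
$$\frac{128L}{\varepsilon^2}=\frac{2^{11}D}{\varepsilon^3}+\frac{128J\log_2H}{\varepsilon^2}\le H.$$
Add the resulting $W$ to $w_\theta$. This raises $\Gamma$ by at most
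$$\frac{4W}{\varepsilon}\Big(\sum_{i<j}H^i+H^{-J}\sum_{i\le J}H^i\Big)\le\frac{16WH^{j-1}}{\varepsilon}=:\Delta .$$
The change in the $U_i$ also raises $\Psi$ by at most $\Delta$. The change in $M$ lowers $\Psi$ by at least $H^j\varepsilon W/(4L)\ge2\Delta$. Thus $\Psi+\Gamma$ does not increase, and $\Psi$ falls by at least $\Delta$.

Since $W\ge e^{-8D/\varepsilon}$, the procedure stops after finitely many steps. At that point $\mathbb P_\theta(U_{\kappa(\theta)}>4M)\le\varepsilon$ for all $\theta$.

With probability at least $1-2\varepsilon$, we therefore have $U_{\kappa(\theta^\circ)}\le4M$ and $Y\notin A_{\theta^\circ}$. On this event $M>0$, and the atoms counted in $U_{\kappa(\theta^\circ)}$ have total weighted likelihood at most $\varepsilon M$. Any other atom satisfies $Y\notin A_\theta$ and $r(\theta)<2r(\theta^\circ)$, so it lies within $3r(\theta^\circ)$ of $\theta^\circ$. We conclude by (1). □

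Together with Lemma 1.2.1, this has the following consequence in i.i.d. models. Any radius $r:\Theta\to[1/n,n]$ attainable at level $1/4$ with $m$ observations is matched at every parameter, up to a factor 3, by a penalised maximum likelihood estimator using $n\ge C_B\,m\log^2n$ observations. We do not know whether the second logarithm is needed here.

## 2.4 Application example: circular deconvolution

Fix $a>1/2$ and $B_0>1$. Let $\Theta$ consist of the pairs $(f,\psi)$ with $\|f\|_{L^2},\|\psi\|_{L^2}\le B_0$ and $|[\psi]_j|\ge|j|^{-a}/B_0$ for $j\ne0$. Define
$$\mathcal R_n(f)=\min_{\log^4n\le m\le n}\Big\{\sum_{|j|>m}|[f]_j|^2+\frac{m^{2a+1}}n\Big\}.$$

**Corollary 2.4.1 (Oracle inequality for the true likelihood).** For each large $n$ there is a penalty such that, for all $(f,\psi)\in\Theta$,
$$\mathbb E\|\widehat f-f\|^2_{L^2}\le C\mathcal R_n(f).$$
The same bound holds for a draw from $\Pi^{(\eta)}$, for every $\eta\ge1$.

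**Proof of Corollary 2.4.1.** Take $\mathbb Q$ uniform, $D=1+4n\log B_0$ and $\varepsilon=1/n$. For large $n$ we have $1/n\le\mathcal R_n\le B_0^2+1$. Any constant multiple of $\sqrt{\mathcal R_n}$ therefore has $J=O(\log n)$ and $H^{-J}\ge e^{-C_1\log^2n}$.

We use Talagrand's inequality in the following form (Bousquet, 2002). Let $Z$ be the supremum of the centred empirical means over a separable class of functions bounded by $K$, with variances at most $v$. Then, for an absolute constant $C$, with probability at least $1-e^{-x}$,
$$Z\le2\mathbb EZ+\sqrt{2vx/n}+CKx/n.$$

For either sample, let $Z_m$ be the Euclidean norm of the errors of the empirical Fourier coefficients with $0<|j|\le m$. It is such a supremum over real trigonometric polynomials of unit norm. We have $\mathbb EZ_m\le\sqrt{2m/n}$ and $K=\sqrt{2m}$, and the Cauchy–Schwarz inequality gives $v\le B_0\sqrt{2m}$.

Let $A_\theta$ be the event that $Z_m>C_2\sqrt{m/n}$ for one of the samples and some $m\in[\log^4n,n]$. Taking $x=(C_1+1)\log^2n$ and a union bound gives $\mathbb P_\theta(A_\theta)\le H^{-J}$ when $C_2$ is large.

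For two parameters we have
$$[f']_j-[f]_j=\frac{[g']_j-[g]_j+[f]_j([\psi]_j-[\psi']_j)}{[\psi']_j},\qquad |[f]_j|\le1 .$$
Outside $A_\theta\cup A_{\theta'}$, the part of $f'-f$ with frequencies $|j|\le m$ thus has norm at most $4B_0C_2m^{a+1/2}/\sqrt n$. Choose for $m$ the larger of the minimisers in $\mathcal R_n(f)$ and $\mathcal R_n(f')$. This shows that $C\sqrt{\mathcal R_n}$ is attainable at level $H^{-J}$.

Theorem 2.3.1 now applies. The exceptional events contribute $O(1/n)$, because the loss is bounded. □

For Sobolev smoothness $\beta>0$, this gives the usual deconvolution rate $n^{-2\beta/(2\beta+2a+1)}$, adaptively and without a logarithm.

# 3 Necessity of the logarithmic price

This chapter proves a lower bound which is uniform over all penalties. Section 3.1 introduces a finite Gaussian model indexed by a tree, in which the depth of the true node is easy to estimate. Section 3.2 shows that every penalty misjudges this depth at some node. Section 3.3 places a sequence of such trees in one inverse problem.

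The idea is as follows. A successful penalty must let the children of a node compete with that node. Along the tree, the scores then form a branching random walk. Its growth per generation exceeds the maximum over a single generation by a logarithmic term, so the leaves eventually defeat the root. Logarithmic corrections of this kind are familiar from Bramson (1978) and Derrida (1981). We prove the inhomogeneous bound that we need directly.

## 3.1 A Gaussian model on a tree

Let $R$ be large, and let $s>0$ and the integers $k,N$ satisfy
$$\tfrac15\log R\le s^2\le\tfrac14\log R,\qquad k\ge\tfrac12R^2,\qquad \tfrac12(R-13)^2\le\log N\le\tfrac12(R-11)^2.\tag{3}$$
Consider the $N$-ary tree of depth $k$ with root $o$. Write $|v|$ for the depth of $v$, and $u\preceq v$ when $u$ is $v$ or an ancestor of $v$. The last common ancestor of $u$ and $v$ is $u\wedge v$.

Take orthonormal vectors $(e_u)_{u\ne o},f_1,\dots,f_k$. Under $\mathbb P_v$, the observation $X$ is Gaussian with identity covariance and mean
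$$\mu_v=R\sum_{o\prec u\preceq v}e_u+s\sum_{i\le|v|}f_i .$$

Fix a penalty with $\mathrm{pen}(o)<\infty$. The score of the node $u$ is
$$S_u=\langle X,\mu_u\rangle-\tfrac12\|\mu_u\|^2-\mathrm{pen}(u).$$
Put $\mathrm{smax}\{x_i\}=\eta^{-1}\log\sum_ie^{\eta x_i}$, read as the maximum when $\eta=\infty$ and as $-\infty$ for an empty family. This quantity is non-increasing in $\eta$ and 1-Lipschitz for the supremum norm. The score of generation $j$ is
$$\Lambda_j=\mathrm{smax}\{S_u:|u|=j\}.$$

Let $\xi_u$ and $\zeta_i$ be the noise coordinates along $e_u$ and $f_i$. Under $\mathbb P_v$ we can write $S_u=T_u+L_{|u|}$, where
$$G_u=\sum_{o\prec z\preceq u}\Big(R\xi_z-\frac{R^2}2\Big)-\mathrm{pen}(u),\qquad T_u=G_u+R^2|u\wedge v|,$$
$$L_j=\sum_{i\le j}\Big(s\zeta_i-\frac{s^2}2+s^2\mathbb 1\{i\le|v|\}\Big).$$

We use two standard Mills ratio bounds, valid for all real $x$:
$$\varphi(x)\le(1+x_+)\overline\Phi(x),\qquad \overline\Phi(x)\le\frac{e^{-x_+^2/2}}{1+x_+}.\tag{4}$$
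We also use Gaussian concentration (Borell, 1975). If $F$ is a $\sigma$-Lipschitz function of a standard normal vector and $\mathbb P(F\le m)\ge1/2$, then $\mathbb P(F>m+x)\le e^{-x^2/(2\sigma^2)}$ for all $x\ge0$.

## 3.2 Every penalty fails at some node

**Theorem 3.2.1 (Failure on the tree).** Let $\varepsilon_0=e^{-25}\overline\Phi(15)/4$. For every $\eta_0>1$ there is $R_0$ with the following property. If $R\ge R_0$ and (3) holds, then for every $\eta\in[\eta_0,\infty]$ and every penalty as above, some node $v$ satisfies
$$\mathbb P_v\big(\Lambda_{|v|}<\max_j\Lambda_j\big)\ge\varepsilon_0 .$$

**Proof of Theorem 3.2.1.** Call the displayed event *failure at $v$*. Suppose that its probability is below $\varepsilon_0$ at every node. Throughout, $R$ is large in terms of $\eta_0$ only.

For $v$ with finite penalty and $1\le i\le k-|v|$, put
$$F_{v,i}=\mathrm{smax}\{G_u-G_v:\ u\succeq v,\ |u|=|v|+i\}.$$
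This variable depends only on $(\xi_z)_{z\succ v}$. It is either identically $-\infty$ or $R\sqrt i$-Lipschitz. Call $v$ *calm* if $\mathbb P(F_{v,i}\le s^2i)\ge1/2$ for all such $i$.

For a child $c$ of $v$, define the deterministic number $\tau_c\in(-\infty,\infty]$ by
$$G_c-G_v=R(\xi_c-\tau_c)-2s^2.\tag{5}$$
Call the root *heavy*, and call a child $c$ of a heavy node *heavy* if $\tau_c\le R-11$. Heavy nodes have finite penalty. If a heavy child $c$ of $v$ lies on the path to the true node, then
$$T_c-T_v=R(\xi_c-\tau_c+R)-2s^2\ge R\xi_c+10R.\tag{6}$$

*Step 1: other branches are negligible.* Let $v$ be heavy, and suppose that its strict ancestors are calm. Let the true node $v^\circ$ be $v$ or a child of $v$. We claim that the event
$$E=\big\{\mathrm{smax}\{T_u-T_v:\ |u|=|v^\circ|,\ u\not\succeq v\}\le-R\big\}$$
has probability at least $1/2$. Note that $E$ is independent of $(\xi_z)_{z\succ v}$ and of $(\zeta_i)$.

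Let $v_i$ be the ancestor $i\ge1$ levels above $v$, and put $i'=|v^\circ|-|v_i|\le2i$. If $u\wedge v=v_i$, then $T_u-T_{v_i}=G_u-G_{v_i}$. The smax of these differences is thus at most $F_{v_i,i'}$. Calmness and concentration give
$$\mathbb P(F_{v_i,i'}>5Ri)\le\mathbb P(F_{v_i,i'}>s^2i'+4Ri)\le e^{-4i}.$$
By (6), $\mathbb P(T_v-T_{v_i}<7Ri)\le e^{-9i/2}$.

These exceptional probabilities sum over $i$ to less than $1/2$. Outside the exceptional events, the smax in $E$ is at most $\log\sum_{i\ge1}e^{-2Ri}\le-R$. This proves the claim.

*Step 2: heavy nodes are calm.* We argue by induction on the depth. Let $v$ be heavy, of depth $j$, with calm strict ancestors. Suppose that $\mathbb P(F_{v,i}>s^2i)>1/2$ for some $i$. Under $\mathbb P_v$, the three events
$$E,\qquad\{F_{v,i}>s^2i\},\qquad\{\zeta_{j+1}+\dots+\zeta_{j+i}\ge0\}$$
are independent. On their intersection,
$$\Lambda_j\le S_v+1<S_v+s^2i/2\le\Lambda_{j+i}.$$
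Failure at $v$ then has probability at least $1/8$, a contradiction.

*Step 3: heavy nodes have competitive children.* We claim that every heavy $v$ of depth $j<k$ satisfies
$$\sum_{c\text{ heavy child of }v}\overline\Phi(\tau_c)\ge8.\tag{7}$$
Suppose not. By (3) and (4), as $R\to\infty$,
$$N\overline\Phi(R-14)\to\infty,\qquad N\overline\Phi(R-11)\to0.\tag{8}$$
The first limit shows that some child $c^\circ$ has $\tau_{c^\circ}>R-14$. We show that failure at $c^\circ$ is too likely.

Since $v$ is calm and $F_{v,1}\ge G_c-G_v$, every child satisfies $\tau_c\ge-3s^2/R\ge-1$. Hence $1-\overline\Phi(\tau_c)\ge e^{-3\overline\Phi(\tau_c)}$. It follows that, with probability at least $e^{-24}$, we have $\xi_c<\tau_c$ for all heavy children. By (8), the same inequality holds for all other children with probability tending to one.

For $\tau\le R-11$ and a standard normal $\xi$, (4) gives
$$\mathbb E\min\big(1,e^{\eta_0R(\xi-\tau)}\big)\le\overline\Phi(\tau)+\frac{\varphi(\tau)}{\eta_0R-\tau}\le\frac{\eta_0}{\eta_0-1}\,\overline\Phi(\tau).\tag{9}$$
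The left side decreases in $\tau$. Therefore the sum over all children
$$V=\sum_c\min\big(1,e^{\eta_0R(\xi_c-\tau_c)}\big)$$
has expectation at most $9\eta_0/(\eta_0-1)$, and $\mathbb P(V>e^{s^2/2})\to0$. Together with (5) and $\eta\ge\eta_0$, these facts show that the event
$$E'=\big\{\mathrm{smax}\{G_c-G_v:\ c\text{ child of }v,\ c\ne c^\circ\}\le-3s^2/2\big\}$$
has probability at least $e^{-25}$.

Under $\mathbb P_{c^\circ}$, the events $E$, $E'$, $\{\xi_{c^\circ}\le-15\}$ and $\{\zeta_{j+1}\le0\}$ are independent. Their intersection has probability at least $\varepsilon_0$. On it, $T_{c^\circ}-T_v\le R(\xi_{c^\circ}+14)\le-R$, and so
$$\Lambda_{j+1}-S_v\le\frac{s^2}2+\log\big(2e^{-R}+e^{-3s^2/2}\big)<0.$$
Since $\Lambda_j\ge S_v$, this is failure at $c^\circ$. The contradiction proves (7).

*Step 4: a logarithmic gain in each generation.* By (7), every heavy node $v$ has a heavy leaf $u\succeq v$. Define
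$$Z_v=\max_{u\succeq v,\ u\text{ heavy leaf}}\ \sum_{v\prec z\preceq u}(\xi_z-\tau_z),$$
and put
$$\gamma=\frac{\log(1+R)}R,\qquad y_h=(h-1)\gamma-R-1 .$$
We claim that, for heavy $v$ with $h=k-|v|\ge1$ and all real $y$,
$$\mathbb P(Z_v\ge y_h+y)\ge1-\exp\big(-e^{-y_+^2}\big).\tag{10}$$
The subtrees of different children are independent. By (7), it is therefore enough to show that each heavy child $c$, with $\tau=\tau_c$, satisfies
$$\mathbb P(\xi_c-\tau+Z_c\ge y_h+y)\ge\tfrac18\overline\Phi(\tau)\,e^{-y_+^2}.\tag{11}$$

For $h=1$, the left side of (11) is $\overline\Phi(\tau+y-R-1)$. If $y\le R+1$, this is at least $\overline\Phi(\tau)$. Otherwise, (4) gives $\varphi/\overline\Phi\le y$ on the interval $[\tau,\tau+y-R-1]$, whose length is at most $y$. Integrating this hazard rate yields the lower bound $\overline\Phi(\tau)e^{-y^2}$.

For $h\ge2$, use (10) for the child together with $1-e^{-t}\ge t/2$ on $[0,1]$. With $x=y_++\tau_++\gamma$, the left side of (11) is at least
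$$\tfrac12\,\mathbb E\,e^{-(y+\gamma+\tau-\xi_c)_+^2}\ \ge\ \tfrac12\,\mathbb E\,e^{-(x-\xi_c)^2}=\frac{e^{-x^2/3}}{2\sqrt3}.$$
Since $\tau_+\le R$, concavity of the logarithm gives $\gamma\tau_+\le\log(1+\tau_+)$. By the Cauchy–Schwarz inequality and $\gamma\le1$,
$$\frac{x^2}3\le y_+^2+\frac{(\tau_++\gamma)^2}2\le y_+^2+\frac{\tau_+^2}2+\log(1+\tau_+)+\frac12 .$$
The second bound in (4) now gives (11), because $e^{-1/2}/(2\sqrt3)>1/8$.

*Step 5: contradiction at the root.* Use (5), and (10) with $y=0$. With probability at least $1-e^{-1}>1/2$,
$$F_{o,k}\ge RZ_o-2s^2k\ge(k-1)\log R-R(R+1)-2s^2k .$$
By (3), the right side exceeds $s^2k$ for large $R$. The root is therefore not calm, which contradicts Step 2. □

**Remark 3.2.1 (The ordinary posterior succeeds on the tree).** The condition $\eta>1$ enters through (9), and it cannot be dropped.

Take $\eta=1$. Let the prior choose a generation uniformly, and then a node uniformly within it. Write $m_i$ for the mixture density of generation $i$. If $|v|=j$, the posterior mass of generation $i$ is at most $\sqrt{m_i/m_j}$. By symmetry, the $\mathbb P_v$-expectation of this bound equals $\int\sqrt{m_im_j}$.

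This affinity is at most that of the $f$-coordinates alone, which is $e^{-s^2|i-j|/8}$. Hence the expected posterior mass of all wrong generations tends to zero, uniformly in $v$.

## 3.3 Application example: the inverse Gaussian sequence space model

**Theorem 3.3.1 (Exact logarithmic loss under $L^2$-risk).** Let $b\in(0,1/2)$. There are a sequence $\lambda_j\downarrow0$ and a countable compact set $\Theta\subset\ell^2$, on which $\|\lambda\theta\|\le1$, with the following properties.

(a) Some estimator satisfies $\sup_{\theta\in\Theta}\mathbb E^n_\theta\|T_n-\theta\|^2\le Cn^{-2b}$.

(b) Let $\eta_0>1$ and $n\ge n_0(\eta_0)$. For every $\eta\in[\eta_0,\infty]$ and every penalty, there is $\theta^\circ\in\Theta$ such that, with probability at least $\varepsilon_0$, the ball
$$\{\theta:\|\theta-\theta^\circ\|<c(\log n/n)^b\}$$
has $\Pi^{(\eta)}$-mass below $1/2$. For $\eta=\infty$, the ball contains no maximiser on this event.

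**Proof of Theorem 3.3.1.** The coordinates form two groups. The first encodes the depth of a node as a change point. The second carries the trees.

*The change point coordinates.* Index the first group by the Haar basis of $L^2[0,1]$. Take $\lambda=1$ for the constant function and $\lambda=2^{-(1/2-b)i}$ at level $i\ge0$. For $t\in[0,1/4]$, define $\vartheta(t)$ by requiring that $\lambda\vartheta(t)$ be the coefficient sequence of $\mathbb 1_{[0,t]}$. We claim that
$$c|t-t'|^{2b}\le\|\vartheta(t)-\vartheta(t')\|^2\le C|t-t'|^{2b}.\tag{12}$$

The indicator of an interval of length $x\le1/4$ has at most two non-zero coefficients at level $i$. Each has square at most $\min(2^ix^2,2^{-i})$. Summing with the weights $2^{(1-2b)i}$ gives the upper bound.

The total energy of this indicator is $x$. The constant function and the levels with $2^i\le1/(16x)$ carry at most $x/2$ of it. The rest has weight at least $(16x)^{2b-1}$, which gives the lower bound.

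*The tree coordinates.* Fix an integer $\nu$ with $(\nu-4)/(\nu+2)\ge2b$. For each $l\ge l_0$, take a tree of depth $l$ with branching number
$$N_l=\big\lceil\exp\big((\sqrt l-12)^2/2\big)\big\rceil.$$
Give each of its non-root nodes a new coordinate, with $\lambda=1/l$. Only finitely many singular values exceed any positive number, so all of them can be arranged to decrease to zero.

Put $h_l=(\log l)/(9l^\nu)$. For large $l_0$, we can choose points $t_l\to0$ such that the intervals $[t_l-h_l,\,t_l+(l+1)h_l]$ lie in $[0,1/4]$ and have disjoint interiors. To the node $v$ of tree $l$, associate
$$\theta_{l,v}=\vartheta(t_l+|v|h_l)+l^{(3-\nu)/2}\sum_{o\prec u\preceq v}e_u .$$
Let $\Theta$ consist of these points and $0$. The tree part of $\theta_{l,v}$ has squared norm at most $l^{4-\nu}$. Thus $\theta_{l,v}\to0$ uniformly in $v$ as $l\to\infty$, and $\Theta$ is compact. Moreover $\|\lambda\theta_{l,v}\|^2\le1/4+l^{2-\nu}\le1$.

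*Proof of (a).* Observing the first group amounts to observing
$$\mathcal Y(x)=\min(x,t)+n^{-1/2}\mathcal W(x),$$
where $\mathcal W$ is a Brownian motion and $t$ is the true change point. Let $\widehat t$ maximise $\mathcal Y(x)-x/2$ over the multiples of $1/n$ in $[0,1/4]$.

Let $t'$ be the last grid point not exceeding $t$. A grid point at distance $i/n$ from $t'$ beats $t'$ with probability at most $\overline\Phi((i-2)/(2\sqrt i))$. Hence $\mathbb E|\widehat t-t|\le C/n$. By (12) and Jensen's inequality, $\vartheta(\widehat t)$ estimates the first group with risk at most $Cn^{-2b}$.

In the trees with $l^{\nu+2}>n$, estimate all coordinates by zero. At most one tree carries a signal, so this costs at most $n^{-(\nu-4)/(\nu+2)}\le n^{-2b}$.

In the other trees, round each $Y_j/\lambda_j$ to the nearer of its two possible values. Each rounding is wrong with probability at most $\exp(-nl^{1-\nu}/8)$, and
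$$nl^{1-\nu}\ge\max\big(l^3,n^{3/(\nu+2)}\big).$$
Tree $l$ has at most $e^{l^2}$ coordinates, and each error costs at most one. The total contribution is at most
$$e^{-n^{3/(\nu+2)}/16}\sum_le^{l^2-l^3/16}=o(1/n).$$

*Proof of (b).* Choose $l$ with $l^\nu\le n<(l+1)^\nu$. Multiply the observations by $\sqrt n$ and subtract the known vector $\sqrt n\,\lambda\vartheta(t_l)$. The submodel $(\theta_{l,v})_v$ becomes the model of Section 3.1, with
$$R^2=nl^{1-\nu},\qquad s^2=nh_l,\qquad k=l,\qquad N=N_l.$$
The $f_i$ are the normalised indicators of consecutive intervals of length $h_l$. As $n\to\infty$, we have $R-\sqrt l\to0$ and $s^2/\log R\to2/9$. So (3) holds for large $n$.

Every point of $\Theta$ outside generation $|v|$ of tree $l$ has its change point at distance at least $h_l$ from that of $\theta_{l,v}$. We have $h_l\asymp\log n/n$. By (12), for small $c$, the ball in (b) around $\theta_{l,v}$ therefore meets $\Theta$ only in that generation.

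If the root of tree $l$ has infinite penalty, take it as $\theta^\circ$; its ball then has no mass. Otherwise, take the node given by Theorem 3.2.1. On the failure event, another generation has a strictly larger score, which gives (b). □

**Proof of Theorem 1.4.1(ii).** Theorem 3.3.1(a) is the first bound. Part (b) with $\eta=\infty$ gives the lower bound for $\widehat\theta$.

By (a) and Markov's inequality, Theorem 1.4.1(i) applies with $\rho_m=Cm^{-b}$. Since $\Theta$ is bounded, the exceptional event adds only $O(1/n)$ to the risk. This gives the matching upper bound. □

# Bibliography

Barron, A., Birgé, L. and Massart, P. (1999). Risk bounds for model selection via penalization. *Probab. Theory Related Fields*, 113.

Barron, A. and Cover, T. (1991). Minimum complexity density estimation. *IEEE Trans. Inform. Theory*, 37.

Birgé, L. and Massart, P. (1993). Rates of convergence for minimum contrast estimators. *Probab. Theory Related Fields*, 97.

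Borell, C. (1975). The Brunn–Minkowski inequality in Gauss space. *Invent. Math.*, 30.

Bousquet, O. (2002). A Bennett concentration inequality and its application to suprema of empirical processes. *C. R. Math. Acad. Sci. Paris*, 334.

Bramson, M. (1978). Maximal displacement of branching Brownian motion. *Comm. Pure Appl. Math.*, 31.

Brinda, W. D. and Klusowski, J. (2018). Finite-sample risk bounds for maximum likelihood estimation with arbitrary penalties. *IEEE Trans. Inform. Theory*, 64.

Bunke, O. and Johannes, J. (2005). Selfinformative limits of Bayes estimates and generalized maximum likelihood. *Statistics*, 39.

Celentano, M. and Montanari, A. (2022). Fundamental barriers to high-dimensional regression with convex penalties. *Ann. Statist.*, 50.

Chatterjee, S. (2014). A new perspective on least squares under convex constraint. *Ann. Statist.*, 42.

Derrida, B. (1981). Random-energy model: an exactly solvable model of disordered systems. *Phys. Rev. B*, 24.

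Gribonval, R. (2011). Should penalized least squares regression be interpreted as maximum a posteriori estimation? *IEEE Trans. Signal Process.*, 59.

Hoffmann, M., Rousseau, J. and Schmidt-Hieber, J. (2015). On adaptive posterior concentration rates. *Ann. Statist.*, 43.

Johannes, J. and Loizeau, X. (2021). Data-driven aggregation in circular deconvolution. arXiv:2102.01037.

Johannes, J., Simoni, A. and Schenk, R. (2016). Adaptive Bayesian estimation in indirect Gaussian sequence space models. Preprint.

Li, J. Q. and Barron, A. (2000). Mixture density estimation. *Adv. Neural Inf. Process. Syst.*, 12.

Loizeau, X. *Oracle and minimax optimality of Bayesian and frequentist methods for linear statistical ill-posed inverse problems under $L^2$-loss*. Dissertation manuscript, Universität Heidelberg.

Müller, U. K. and Norets, A. (2016). Coverage inducing priors in nonstandard inference problems. *J. Amer. Statist. Assoc.*, 111.

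Nemirovski, A. and Yudin, D. (1983). *Problem Complexity and Method Efficiency in Optimization*. Wiley.

Ritov, Y., Bickel, P. J., Gamst, A. C. and Kleijn, B. J. K. (2014). The Bayesian analysis of complex, high-dimensional models: can it be CODA? *Statist. Sci.*, 29.
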